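# Multiple Release of the Exponential Mechanism: One Coupling Is Order-Optimal for Every Coalition in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson et al. (2025) showed that many additive noise mechanisms can serve any number of analysts, each at their own privacy level, so that a coalition learns no more than its most trusted member. They asked when the exponential mechanism can do the same.

We determine the cost of multiple release for the exponential mechanism under pure differential privacy, for all coalitions at once. Each analyst chooses weights for $m$ score functions and must receive an exact sample. For $m=1$ the weight is just a privacy level. Suppose that $m$ is fixed and that scores lie in $[-R,R]$ with $R\ge4$. We construct a single coupling of all analysts whose privacy overhead on every coalition is within a factor $C_m$ of the best coupling designed for that coalition alone. Overhead is measured in the worst case over score tables with any number of candidates.

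Up to such a factor, the optimal overhead is a Shtarkov sum. For the set of all analysts of level at most $\varepsilon$ it is $\Theta_m((1+\varepsilon R)^{m/2})$. Simultaneous optimality also holds for $m=1$ and levels at most one when the number of candidates is bounded instead of the scores. We do not bound the running time of the coupling.

## 1 Introduction

The exponential mechanism (McSherry & Talwar, 2007) is the standard way to choose among candidates under differential privacy (DP; Dwork et al., 2006). Given scores $q(y)\in\mathbb R^m$ with sensitivity one in each coordinate, and weights $w\in\mathbb R^m$, it returns $y$ with probability
$$p_w(y\mid q)\propto \exp\big(\langle w,q(y)\rangle/2\big).$$
This is $\|w\|_1$-DP. We identify an analyst with $w$ and call $\|w\|_1$ their *level*.

**Motivation.** Analysts who query the same data rarely use the same $w$. Some are trusted more than others. They may also weigh criteria differently, for example false positives against false negatives when selecting a classifier. The data owner does not know which analysts will arrive, or which of them will later compare answers.

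**Multiple releases.** Every analyst should receive exactly the distribution they would receive alone, so the owner can only choose how the answers are coupled. A coupling suited to two analysts may be useless for a thousand, and one suited to the thousand may expose too much to some pair among them. We ask whether one coupling can be right for all coalitions.

**Baseline.** Independent sampling makes the privacy levels add up. Sharing one vector of Gumbel noise is not private at all: for $m=1$ and $w<w'$, different answers $y,y'$ prove that $q(y')>q(y)$. For $m=1$, rounding levels to powers of two costs a constant factor (Ligett et al., 2017). That is adequate if only approximate accuracy matters, but it changes the output distributions.

### 1.1 Related Work

Koufogiannis, Han, and Pappas (2016) introduced gradual release for the Laplace mechanism and conjectured that it is possible much more generally. Ligett et al. (2017) and Whitehouse et al. (2022) developed it into noise reduction. Andersson, Retschmeier, Nelson, and Pagh (2025) allowed arbitrary coalitions and arrival orders for additive noise with a convolution preorder, and left the exponential mechanism open. Wang et al. (2026) treated further additive noises and a locally private subset mechanism. We know of no published bound beyond composition for exact multiple release of general exponential mechanisms.

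Our tools have several sources.

- Sampling by a Poisson race appears in Maddison et al. (2014) and Li and El Gamal (2018). Liu et al. (2024) use it to compress a private mechanism. Angel and Spinka (2019) study couplings that are nearly optimal for every pair, measured by disagreement probability.
- Paying only for certain outcomes is familiar from the sparse vector technique and target charging (Cohen & Lyu, 2023).
- Our witnesses resemble the defining sets of Clarkson and Shor (1989) and stable sample compression (Bousquet et al., 2020).
- Our cells are a functional version of Macbeath regions (Bárány & Larman, 1988). Counting such regions through duality appears in Arya et al. (2020).
- The exponent $m/2$ comes from convex approximation (Dudley, 1974), and a related square root governs adaptive cooling schedules (Štefankovič et al., 2009).
- Our lower bound is a mutual information argument of the kind used by De (2012).

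### 1.2 Basic Technique

Take $m=1$. Draw an infinite sequence of uniformly random candidates, arriving at the times $\tau$ of a Poisson process. Give each arrival a freshly Laplace-perturbed copy $u$ of its score. Answer analyst $w$ with the arrival that maximizes $wu/2-\ln\tau$. For $w$ in a suitable range this is an exact sample from $p_w$.

The process for a neighboring table can be obtained by deleting each arrival with small probability and rescaling time. Rescaling does not change the winners, and neither does deleting losers. A coalition therefore pays only for the distinct winners it sees.

That number is random and unbounded, so it does not give a good worst-case guarantee. We instead use the race only to partition the analysts into cells. Each cell is certified by a bounded number of arrivals, and convexity bounds how many cells a coalition can meet. We then resample inside each cell at bounded cost, preserving the marginals exactly.

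**Our contributions.** The governing quantity comes from universal coding (Shtarkov, 1987).

**Definition 1.1** (Shtarkov sum). For a finite set $T$ of analysts, let
$$\operatorname{Sh}(T)=\sup_q\sum_y\max_{w\in T}p_w(y\mid q),$$
where $q$ ranges over the allowed score tables. A *tier* is a set $\{w:\varepsilon/2<\|w\|_1\le\varepsilon\}$, with $\varepsilon$ an integer power of two. Let $K(S)$ be the supremum of $\operatorname{Sh}(T)$ over finite $T\subseteq S$ contained in a single tier.

**Theorem 1.2** (Main theorem, informal). *Fix $m$ and a score range. There is one coupling of all analysts in which every coalition $S$ has privacy parameter $O_m(K(S))$ times its highest level. For every $S$, any coupling has overhead $\Omega_m(K(S))$ on $S$ in the worst case over score tables.*

The formal statement is Theorem 5.1. Since $K(S)$ can be arbitrarily large, the exponential mechanism does not support lossless multiple release in general.

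## 2 Threat Model and Goals

The candidate set is finite and public. Two score tables are neighbors if all their entries differ by at most one. We consider two input models.

- **(A) Bounded scores.** Entries lie in $[-R,R]$ for a fixed $R\ge4$, the number of candidates is arbitrary, and analysts range over $\mathbb R^m\setminus\{0\}$.
- **(B) Bounded number of candidates.** Here $m=1$, there are at most $n$ candidates for a fixed $n\ge2$, scores are arbitrary, and analysts range over $(0,1]$.

**Definition 2.1** (Overhead). A *coupling* on a nonempty set $S$ assigns to every table $q$ a joint law of $(Y_w)_{w\in S}$ with $Y_w\sim p_w(\cdot\mid q)$. Its *overhead on $S$* is the least $\Lambda\ge1$ such that $(Y_w)_{w\in T}$ is $(\Lambda\max_{w\in T}\|w\|_1)$-DP for every finite $T\subseteq S$.

Lossless multiple release implies overhead one. A coupling of all analysts is a random function, so it can be queried in any order. It also handles adaptive queries: the likelihood ratio of a transcript equals that of the same answers at the same analysts fixed in advance.

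**Normalization.** Constants $c,C>0$ depend only on the dimension parameters and may change from line to line. Let $\Theta=[-1,1]^m$. In the tier with upper level $\varepsilon$, put $\theta=w/\varepsilon\in\Theta$ and $v=\varepsilon q/2$. Then $p_w(y\mid q)\propto e^{\langle\theta,v(y)\rangle}$.

For finite $T\subset\Theta$ and a finite nonzero measure $\mu$ on $[-h,h]^m$, define
$$\operatorname{sh}(T,\mu)=\int\max_{\theta\in T}\frac{e^{\langle\theta,u\rangle}}{\int e^{\langle\theta,u'\rangle}\,d\mu(u')}\,d\mu(u),\qquad \operatorname{sh}_h(T)=\sup_\mu\operatorname{sh}(T,\mu).$$
The first quantity is weakly continuous in $\mu$, and it is unchanged when $\mu$ is translated or multiplied by a constant. The supremum may therefore be taken over counting measures of finite tables. In model (A) this gives $\operatorname{Sh}(T)=\operatorname{sh}_{\varepsilon R/2}(T/\varepsilon)$.

**Lemma 2.2.** *For $h,h'>0$ we have $1\le\operatorname{sh}_h(T)\le e^{2mh}$ and $\operatorname{sh}_h(T)\le\lceil h/h'\rceil^m\operatorname{sh}_{h'}(T)$.*

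*Proof.* If $\mu$ is a probability measure, each ratio in the definition integrates to one and is at most $e^{2mh}$. For the second claim, split $[-h,h]^m$ into $\lceil h/h'\rceil^m$ cubes of side at most $2h'$. Restricting $\mu$ to one cube only decreases the denominators, so that cube contributes at most $\operatorname{sh}_{h'}(T)$. ∎

## 3 Multiple Release by a Poisson Race

We work with mechanisms that are public reweightings of one private source.

**Definition 3.1** (Tilted family). Fix a map $\Psi:\mathbb R^m\to\mathbb R^d$ with $\Psi(\Theta)\subseteq[-1,1]^d$. A *shape* is a convex function $f=\langle\beta,\Psi(\cdot)\rangle$ with $f(0)=0$ and subgradients in $[-L,L]^m$. A *source* is a $\kappa$-DP mechanism whose output, with law $\nu_q$, is a *mark* $(y,f)$ consisting of a label and a shape. For $\theta\in\Theta$, the mechanism $\mathcal M_\theta(q)$ draws a mark from the law proportional to $e^{f(\theta)}\nu_q$ and returns its label.

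**The race.** Let $\Pi$ be a Poisson process of points $\pi=(\tau,y,f)$, with $\tau>0$ and intensity $d\tau\otimes\nu_q$. Define
$$F_\pi(\theta)=\|\theta\|_1+f(\theta)-\ln\tau,\qquad g(\theta)=\max_{\pi\in\Pi}F_\pi(\theta).$$
The *winner* at $\theta$ is the maximizer, with ties going to the earliest arrival. The common term $\|\theta\|_1$ does not affect winners. It only keeps certain sets bounded in Section 4. The *envelope* $g$ is convex, with subgradients in $[-L-1,L+1]^m$.

These definitions apply to every *configuration*, meaning a nonempty set of points with distinct times, finitely many of which lie below any bound.

**Lemma 3.2.** *Fix $\theta\in\mathbb R^m$ and let $Z=\int e^{f(\theta)}d\nu_q$. The rescaled times $Z\tau e^{-f(\theta)}$ form a unit-rate Poisson process with independent marks of law $e^{f(\theta)}\nu_q/Z$. In particular, the winner's label at $\theta\in\Theta$ has the law of $\mathcal M_\theta(q)$.*

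*Proof.* Apply the mapping theorem for Poisson processes. The winner has the smallest rescaled time. ∎

**Definition 3.3** (Witnesses). A *rule* measurably assigns to each configuration a finite set $\mathcal F(\Pi)$ of objects, and is unchanged when all times are multiplied by a common constant. A *witness* for $o\in\mathcal F(\Pi)$ is a nonempty set $W\subseteq\Pi$ such that $o\in\mathcal F(\Pi')$ whenever $W\subseteq\Pi'\subseteq\Pi$. We regard an event as a rule that returns one fixed object or nothing.

**Lemma 3.4** (Witnesses give privacy). *Suppose that almost surely every object has a witness of size at most $k$. Then for neighbors $q,q'$ and every measurable set $B$ of objects,*
$$\mathbb E_q|\mathcal F(\Pi)\cap B|\le e^{2k\kappa}\,\mathbb E_{q'}|\mathcal F(\Pi)\cap B|.$$

*Proof.* Draw $\Pi$ for $q$. Keep each point independently with probability $e^{-\kappa}\,d\nu_{q'}/d\nu_q\in[e^{-2\kappa},1]$, evaluated at its mark. The result has intensity $e^{-\kappa}d\tau\otimes\nu_{q'}$, so it is a race for $q'$ up to a rescaling of time. Each object survives with probability at least $e^{-2k\kappa}$. ∎

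We will condition on events that may be extremely unlikely. The next lemma shows that if such an event has small witnesses, conditioning on it cannot crowd the top of the race.

**Lemma 3.5.** *Let $E$ be an event of positive probability that has a witness of size at most $k$ in every configuration where it holds. Fix $z\in\mathbb R^m$, and let $N_z$ count the points other than the winner at $z$ with $F_\pi(z)\ge g(z)-1$. Then*
$$\mathbb E\big[(5/4)^{N_z}\mid E\big]\le2\,(5/2)^k.$$

*Proof.* Use the rescaled times of Lemma 3.2 at $z$. The first time $\tau_1$ is a standard exponential. Given $\tau_1=t$, the others form a unit-rate process on $(t,\infty)$, and $N_z$ counts those in $(t,et]$. Let $a(t)=\Pr[E\mid\tau_1=t]$.

Start from $\tau_1=2t$, keep each later point with probability $1/2$, and halve all times. This produces the law given $\tau_1=t$, so $a(2t)\le2^ka(t)$.

Next, given $\tau_1=t$, raise the rate on $(t,et]$ to $s=5/4$. The new law has density $s^{N_z}e^{-(s-1)(e-1)t}$ with respect to the old one. Keeping each point in that interval with probability $1/s$ restores the old law, so $E$ has probability at most $s^ka(t)$ under the new law. Since $(s-1)(e-1)<1/2$,
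$$\mathbb E[s^{N_z}\mathbf 1_E]\le s^k\int_0^\infty e^{-t/2}a(t)\,dt=2s^k\int_0^\infty e^{-t}a(2t)\,dt\le2(2s)^k\Pr[E].\qquad∎$$

## 4 Extending to Worst-Case Privacy for Every Coalition

### 4.1 Partitioning the Analysts

For an envelope $g$, write
$$\Delta(a,x)=g(a+x)+g(a-x)-2g(a).$$
The set $\{x:\Delta(a,x)\le1\}$ is closed, convex and symmetric, and it contains a neighborhood of zero. It is bounded because $\Delta(a,x)\ge2\|x\|_1-2\|a\|_1$. Let $\|\cdot\|_a$ be the norm with this unit ball.

If $\ell$ is an affine function supporting $g$ at $a$, then
$$0\le(g-\ell)(a+x)\le\|x\|_a\qquad\text{whenever }\|x\|_a\le1.\tag{1}$$
Indeed, on the unit sphere the nonnegative values of $g-\ell$ at $a\pm x$ sum to one. Convexity gives the bound inside the ball.

**Lemma 4.1.** *If $\|b-a\|_a\le1/16$, then $\|\cdot\|_a$ and $\|\cdot\|_b$ agree within a factor $4$.*

*Proof.* If $\|b-a\|_a\le1/4$ and $\|x\|_a\le1/4$, then (1) gives $\Delta(b,x)\le1$. Hence $\|\cdot\|_b\le4\|\cdot\|_a$. Under the hypothesis this implies $\|b-a\|_b\le1/4$, so we may exchange $a$ and $b$. ∎

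**Frames.** A *frame* $P=(a,A)$ is an invertible affine map $z\mapsto a+Az$. Its norm is $|x|_P=\|A^{-1}x\|_\infty$, and its *core* is $\{\theta:|\theta-a|_P\le1/16\}$. Two frames are *$r$-close* if their norms agree within a factor $r$ and their centers are at distance at most $r$ in both norms.

**Lemma 4.2.** *There is a countable set $\mathcal D$ of frames, depending only on $m$, such that:*

1. *For every frame $Q$, some $P\in\mathcal D$ has its norm within a factor $2$ of $|\cdot|_Q$, and its center within $|\cdot|_Q$-distance $1/32$ of the center of $Q$.*
2. *Every frame is $r$-close to at most $C(m,r)$ members of $\mathcal D$.*

*Proof.* Give the affine group a left-invariant metric inducing its topology, and take a maximal $\delta$-separated subset. Both relations between frames depend only on $Q^{-1}P$. The first holds in a neighborhood of the identity, so maximality gives property 1 for small $\delta$. The second confines $Q^{-1}P$ to a compact set. Covering that set by finitely many balls of radius $\delta/3$ gives property 2. ∎

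Put $\rho=65m$. Call $P=(a,A)\in\mathcal D$ *tight* if

- $\Delta(a,Az)\le1$ for all $z\in\{-1,1\}^m$, and
- $\Delta(a,Az)>1$ for all $z\in\mathbb Z^m$ with $\|z\|_\infty=\rho$.

Tightness depends only on the values of $g$ at a bounded number of *test points*, namely $a$ and the points $a\pm Az$ above.

For a tight frame, the first condition gives $\|x\|_a\le|x|_P$. The second gives $\|x\|_a\ge|x|_P/(2\rho)$. To see this, suppose that $\|z\|_\infty=\rho$ and $\|Az\|_a\le1/2$. Rounding $z$ to a nearest integer point would violate the second condition. Lemma 4.1 now yields
$$\frac{|x|_P}{8\rho}\le\|x\|_\theta\le4|x|_P\qquad\text{for all $\theta$ in the core of a tight }P.\tag{2}$$

Fix an enumeration of $\mathcal D$, and assign each $\theta\in\Theta$ to the first tight frame whose core contains it. A *cell* is a pair $\gamma=(P,U)$, where $U$ is the nonempty set assigned to $P$. Let $E_\gamma$ be the event that $\gamma$ is a cell.

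**Lemma 4.3.** *In every configuration the cells partition $\Theta$. Only countably many cells are possible, and each event $E_\gamma$ has witnesses of size at most $C$.*

*Proof.* Fix $\theta$. An Auerbach basis for $\|\cdot\|_\theta$ is a matrix $B$ with $\|z\|_\infty\le\|Bz\|_\theta\le m\|z\|_\infty$. The frame $Q=(\theta,B/(8m))$ thus satisfies $|x|_Q/(8m)\le\|x\|_\theta\le|x|_Q/8$. Take $P=(a,A)$ from Lemma 4.2(1). Its core contains $\theta$, and Lemma 4.1 gives
$$|x|_P/(64m)\le\|x\|_a\le|x|_P.$$
So $P$ is tight, and every $\theta$ is assigned.

By (2), tight frames with intersecting cores are $32\rho$-close. The cell of $P$ is therefore determined by which of the frames $32\rho$-close to $P$ are tight. There are at most $C$ such frames, which also proves countability. Take as witness the winners at all their test points. Deleting other points leaves $g$ unchanged at these test points. Rescaling time adds a constant to $g$ and does not affect $\Delta$. ∎

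**Lemma 4.4.** *In every configuration, a finite set $T\subset\Theta$ meets at most $C\operatorname{sh}_{L+1}(T)$ cells.*

The proof, in Appendix A, builds a measure with a large Shtarkov sum from the convex conjugate of $g$.

### 4.2 Sampling Inside a Cell

**Lemma 4.5.** *Let $\gamma=(P,U)$ satisfy $\Pr[E_\gamma]>0$. There is a $C\kappa$-DP mechanism that returns a label for every $\theta\in U$, such that each label has the law of the winner's label at $\theta$ conditioned on $E_\gamma$.*

By Lemma 3.4, the hypothesis holds for a table if and only if it holds for its neighbors.

*Proof.* **Contenders.** Write $P=(a,A)$. Call $\pi$ a *contender* if $F_\pi\ge g-1$ at some vertex of the box $a+A[-1,1]^m$. Let $\ell$ support $g$ at $a$. By (1), any other point has $F_\pi<\ell$ at all vertices, and so $F_\pi<\ell\le g$ throughout the box. Only contenders can therefore win in $U$.

Let $N$ be the number of contenders. Lemma 3.5, applied at the $2^m$ vertices, gives
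$$\Pr[N>r\mid E_\gamma]\le Ce^{-cr}\tag{3}$$
uniformly in $\gamma$ and $q$. The witness $W_\gamma$ from Lemma 4.3 contains the winners at the vertices. Deleting points outside $W_\gamma$ thus preserves $E_\gamma$ and does not change which of the remaining points are contenders.

**Pieces.** Each contender defines an affine function $\xi\mapsto\langle\beta,\xi\rangle-\ln\tau$ on $[-1,1]^d$. Their maximum divides this cube into a polyhedral complex. Almost surely the epigraph of the maximum over the cube is a simple polyhedron, and the same holds for every subset of contenders. This is because a vertex with more than $d+1$ tight constraints would force a nontrivial affine relation among the continuously distributed intercepts.

We use the bottom-vertex triangulation of this complex (Clarkson, 1988). Its relatively open simplices partition the cube, and the simplex containing $\xi$ is found as follows. Take the smallest face containing $\xi$ and record its lexicographically least vertex. Unless the face is a point, follow the ray from that vertex through $\xi$ to the boundary of the face, and repeat from there. The recorded vertices span the simplex.

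A *piece* is such a simplex together with the label of the earliest contender that is maximal on it. For $\theta\in U$, exactly one piece contains $\Psi(\theta)$, and it carries the winner's label. There are at most $C(N+1)^C$ pieces.

Each piece has a small witness. Keep $W_\gamma$ and the at most $(d+1)^2$ contenders that are tight at its vertices, and delete any other points. Each face visited by the procedure keeps its defining constraints, because they are tight at its recorded vertex. That vertex remains lexicographically least, because only constraints slack at it were removed. The procedure therefore returns the same simplex with the same label.

**The mechanism.** By (3), we can fix a constant $N_0$ with
$$\mathbb E\big[\#\{\text{pieces}\}\,\mathbf 1_{N>N_0}\mid E_\gamma\big]\le1/2.$$
Make two independent draws.

1. The *default* is the set of contenders in a race conditioned on $E_\gamma\cap\{N\le N_0\}$, with times normalized so that the earliest is one.
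2. The *patch* is a piece drawn from the subprobability measure
$$\lambda(B)=\mathbb E\big[\#\{\text{pieces in }B\}\,\mathbf 1_{N>N_0}\mid E_\gamma\big].$$
With the remaining probability there is no patch.

At $\theta\in U$, return the label of the patch if it contains $\Psi(\theta)$. Otherwise return the label of the default's winner.

**Marginals.** The patch supplies label $y$ at $\theta$ with probability $\Pr[N>N_0,\ y\text{ wins at }\theta\mid E_\gamma]$. The default is therefore used with probability $\Pr[N\le N_0\mid E_\gamma]$. By independence it supplies $y$ with probability $\Pr[N\le N_0,\ y\text{ wins at }\theta\mid E_\gamma]$. The two terms add up to the required probability.

**Privacy.** Consider the rule that returns the normalized contenders when $E_\gamma\cap\{N\le N_0\}$ holds. It is witnessed by $W_\gamma$ and those contenders. Consider next the rule that returns all pieces when $E_\gamma\cap\{N>N_0\}$ holds. Each piece is witnessed by the points above together with any $N_0+1$ contenders.

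Apply Lemma 3.4 to both rules and to the two conditioning events. Between neighbors, the law of the default and the measure $\lambda$ change by a factor at most $e^{C\kappa}$. For the outcome "no patch", note that
$$s,s'\le\tfrac12\ \text{ and }\ s\ge e^{-\eta}s'\quad\Longrightarrow\quad1-s\le(2-e^{-\eta})(1-s')\le e^\eta(1-s').\tag{4}$$
Composing the two draws completes the proof. ∎

### 4.3 Multiple Release as a Blackbox

**Algorithm 1** (CoalitionRelease)

1. Run the race for $\nu_q$ and compute its cells. Discard everything else.
2. For each cell, independently run the mechanism of Lemma 4.5.
3. Answer each $\theta\in\Theta$ with the label it receives from its cell.

**Theorem 4.6** (Meta theorem). *For a tilted family, Algorithm 1 answers every $\theta\in\Theta$ with an exact sample of $\mathcal M_\theta(q)$. For every finite $T\subset\Theta$, the answers on $T$ are jointly $C\kappa\operatorname{sh}_{L+1}(T)$-DP, where $C$ depends only on $m$ and $d$.*

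*Proof.* The events $E_\gamma$, over all possible cells containing $\theta$, partition the probability space. Averaging Lemma 4.5 over them gives the unconditional law of the winner's label, which is correct by Lemma 3.2.

Let $k=C\operatorname{sh}_{L+1}(T)$ be the bound of Lemma 4.4. Consider the rule whose single object is the list of cells meeting $T$. If the witnesses of these cells are kept, the cells persist. They still cover $T$, so the list is unchanged. By Lemma 3.4, releasing the list is $Ck\kappa$-DP. Given the list, the answers on $T$ are a post-processing of at most $k$ independent $C\kappa$-DP mechanisms. ∎

## 5 Applications

**Theorem 5.1** (Main theorem). *In each of the models (A) and (B), there is a single coupling of all analysts whose overhead on every set $S$ is at most $CK(S)$. Conversely, every coupling on $S$ has overhead at least $cK(S)$. The constants $c,C>0$ depend only on $m$.*

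For the upper bound it suffices to couple each tier so that every finite $T$ in it is $C\varepsilon\operatorname{Sh}(T)$-DP. We then run the tiers independently. Their upper levels form a geometric sequence, so composition gives overhead at most $4CK(S)$. For the lower bound it also suffices to consider one tier.

### 5.1 Bounded Scores

**Upper bound in model (A).** Let $H=\varepsilon R/2$, so that $v(y)\in[-H,H]^m$. Let $b(t)=-\ln(1-t/2)$ on $[-1,1]$, extended by its tangent lines. This function is convex and $1$-Lipschitz.

The source draws $y$ uniformly and sets $u=v(y)+Z$, where the coordinates of $Z$ are independent with density $e^{-2|z|}$. It returns $y$ and the shape
$$f(\theta)=\sum_{i=1}^m\chi_{u_i}(\theta_i),\qquad
\chi_s(t)=\begin{cases}st,&|s|<H,\\ Ht+b(t),&s\ge H,\\ -Ht+b(-t),&s\le-H.\end{cases}$$
This post-processes a Laplace mechanism and is $m\varepsilon$-DP. Definition 3.1 holds with $\Psi(\theta)=(\theta_i,b(\theta_i),b(-\theta_i))_{i\le m}$, $d=3m$ and $L=H+1$.

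An overshoot beyond $\pm H$ is exponential with rate two, and its moment generating function on $[-1,1]$ is $e^{b(t)}$. Hence for $\theta\in\Theta$,
$$\mathbb E[e^{f(\theta)}\mid y]=\mathbb E[e^{\langle\theta,u\rangle}\mid y]=e^{\langle\theta,v(y)\rangle}\prod_i(1-\theta_i^2/4)^{-1}.$$
The product does not depend on $y$, so $\mathcal M_\theta$ is exactly the exponential mechanism. Theorem 4.6 gives privacy parameter $C\varepsilon\operatorname{sh}_{H+2}(T/\varepsilon)$. This is at most $C\varepsilon\operatorname{Sh}(T)$ by Lemma 2.2, using its first part if $H<1$ and its second part otherwise. ∎

The lower bound hides one independent secret in the answer of each analyst.

**Lemma 5.2.** *Let $T$ be a finite subset of the tier with upper level $\varepsilon$, and let $q$ be a table. Put $D=\lceil16/\varepsilon\rceil$ and $M=\lfloor e^{\varepsilon D/4}\rfloor$. Let $q^0$ consist of $M$ copies of every candidate of $q$. If a coupling on $T$ is jointly $\eta$-DP on the tables within entrywise distance $D$ of $q^0$, then*
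$$\eta\ge\frac{\varepsilon}{32\cdot2^m}\sum_y\max_{w\in T}p_w(y\mid q).$$

*Proof.* Losing a factor $2^m$ in the sum, restrict to analysts $w_1,\dots,w_k$ in one closed orthant, with sign vector $\sigma\in\{-1,1\}^m$. Partition the original candidates into sets $\mathcal Y_j$ according to which $w_j$ maximizes $p_{w_j}(y\mid q)$. For $s\in[M]^k$, define
$$q^s(y,r)=q(y)+D\sigma\,\mathbf 1[r=s_j]\qquad(y\in\mathcal Y_j,\ r\in[M]).$$
Draw $s$ uniformly and run the coupling on $q^s$. By group privacy, the law of its output $Y$ has KL divergence at most $\eta D$ from the law on $q^0$. So $I(s;Y)\le\eta D$.

Every original candidate has exactly one boosted copy. The first component $y$ of $Y_{w_j}=(y,r)$ therefore has law $p_{w_j}(\cdot\mid q)$, independently of $s$. The boost multiplies the weight of a copy by $e^{\|w_j\|_1D/2}\ge M$. Thus, given $y\in\mathcal Y_j$, we have $r=s_j$ with probability at least $1/2$. Fano's inequality and $\varepsilon D\ge16$ give
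$$I(s_j;Y_{w_j})\ge p_{w_j}(\mathcal Y_j\mid q)\big(\tfrac12\ln M-\ln2\big)\ge p_{w_j}(\mathcal Y_j\mid q)\,\frac{\varepsilon D}{32}.$$
Finally, $I(s;Y)\ge\sum_jI(s_j;Y_{w_j})$ because the $s_j$ are independent. ∎

**Lower bound in model (A).** If $\varepsilon R<64$, then $\operatorname{Sh}(T)\le C$ by Lemma 2.2, and overhead is at least one by definition. Otherwise $D\le R/2$. Apply Lemma 5.2 to tables with entries in $[-R/2,R/2]$. By Lemma 2.2, this restriction lowers the Shtarkov sum by a factor at most $2^m$. Hence $\eta\ge c\varepsilon\operatorname{Sh}(T)$. ∎

### 5.2 A Bounded Number of Candidates

Here $\theta=t\in(1/2,1]$. Translate $v$ so that its maximum is zero. Neighboring tables then differ by at most $\varepsilon$ in each entry of $v$.

**Lower bound in model (B).** A candidate with $v(y)<-2\ln n$ has probability at most $1/n$ for every $t$. The other scores lie in an interval of length $2\ln n$. Therefore
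$$\operatorname{Sh}(T)\le1+\operatorname{sh}_{\ln n}(T/\varepsilon).$$

Conversely, let $h\ge1$ be an integer and let $\mu$ be a measure on $[-h,h]$. Round its support to the nearest integers, losing a factor at most $e$ in $\operatorname{sh}(T/\varepsilon,\mu)$. Scale its mass to $(2h+1)e^{2h}$, and round each atom's mass up to an integer. This at most doubles each denominator. The result is a table with at most $e^{4h}$ candidates.

If $\ln n\ge9$, take $h=\lfloor(\ln n-5)/4\rfloor$. By Lemma 2.2, some table with at most $e^{-5}n$ candidates has Shtarkov sum at least $c\operatorname{sh}_{\ln n}(T/\varepsilon)$. Since $\varepsilon\le1$ implies $M\le e^5$, Lemma 5.2 applies within model (B) and gives the lower bound. If $\ln n<9$, all the sums involved lie between $1$ and $C$, and the lower bound is trivial. In both cases we have also shown
$$\operatorname{Sh}(T)=\Theta\big(\operatorname{sh}_{\ln n}(T/\varepsilon)\big).\tag{5}$$
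∎

**Upper bound in model (B).** For $t\in[1/2,1]$, consider the density
$$P_t(y,u)\propto e^{tu-2|u-v(y)|}.$$
Its $y$-marginal is the exponential mechanism, and it changes by a factor at most $e^{4\varepsilon}$ between neighbors. The entropy of $y$ is at most $\ln n$ and at least $t\,\mathbb E_t|v(y)|$. Also $\mathbb E_t|u-v(y)|\le1$. With $H=8\ln n$, we obtain $\mathbb E_t|u|\le H/2$.

We treat $u\ge-H$ and $u<-H$ separately. For the first part, use the source that draws $(y,u)$ with density proportional to $e^{-2|u-v(y)|}\mathbf 1[u\ge-H]$. Its shape is $ut$ if $u<0$ and $b(t)$ otherwise. This source is $4\varepsilon$-DP. As in Section 5.1, its tilt at $t$ has the label law of $P_t$ conditioned on $u\ge-H$. Theorem 4.6, Lemma 2.2 and (5) give a coupling of these laws that is $C\varepsilon\operatorname{Sh}(T)$-DP on every $T$.

For $u<-H$ we have
$$-\partial_tP_t(y,u)=P_t(y,u)\,(\mathbb E_t[u]-u),\qquad \mathbb E_t[u]-u\ge H/2.$$
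Independently draw a triple $(y,u,t^*)$ with $u<-H$. Use density $-\partial_tP_t(y,u)$ at $t^*=t\in(1/2,1)$ and weight $P_1(y,u)$ at $t^*=1$. The total mass is $P_{1/2}(u<-H)\le1/2$, and with the remaining probability no triple is drawn. Replace all answers at $t\le t^*$ by $y$. At a fixed $t$ this supplies $(y,u)$ with density exactly $P_t(y,u)$, so the final marginals are correct.

Between neighbors, $\mathbb E_t[u]$ moves by at most $(e^{4\varepsilon}-1)H/2$. Hence $\mathbb E_t[u]-u$ changes by a factor at most $e^{4\varepsilon}$. Together with (4), this makes the extra draw $8\varepsilon$-DP, which completes the proof of Theorem 5.1. ∎

### 5.3 Explicit Rates

**Lemma 5.3.** *Let $T\subset\Theta$ be finite and nonempty, and let $h>0$.*

1. *We have $\operatorname{sh}_h(T)\le C(1+h)^{m/2}$. If $T$ has $k$ points at mutual Euclidean distance at least $h^{-1/2}$, then $\operatorname{sh}_h(T)\ge ck$.*
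2. *If $m=1$, then $\operatorname{sh}_h(T)=\Theta(k)$, where $k$ is the largest integer such that $T$ has $k$ points at mutual distance at least $k/h$.*

*Proof.* Fix $\mu$. Let $\mu_\theta(u)$ denote the ratio in the definition of $\operatorname{sh}$, and let $\theta(u)\in T$ maximize it. For $\theta=\theta(u)$ and $\theta'=\theta(u')$,
$$\frac{\mu_\theta(u)}{\mu_{\theta'}(u)}\cdot\frac{\mu_{\theta'}(u')}{\mu_\theta(u')}=e^{\langle\theta-\theta',\,u-u'\rangle},$$
and both factors are at least one. So the inner product is nonnegative. If it is at most $r$ for all pairs $u,u'$ in some set, then fixing $u'$ shows that this set contributes at most $e^r$ to $\operatorname{sh}(T,\mu)$.

*Part 1.* Group the values $u$ by the unit cube containing $\sqrt h\,\theta(u)+u/\sqrt h$. There are at most $C(1+h)^{m/2}$ groups. Within a group the inner product is at most $m/4$, by $4\langle x,x'\rangle\le\|x+x'\|_2^2$.

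For the lower bound, put mass $e^{-h\|\theta_i\|_2^2/2}$ at $h\theta_i$ for each separated point $\theta_i$. The tilt at $\theta_j$ gives atom $i$ probability proportional to $e^{-h\|\theta_i-\theta_j\|_2^2/2}$. By separation these weights sum to at most $C$, so atom $j$ has probability at least $c$.

*Part 2.* By maximality of $k$, at most $k$ disjoint intervals of length $(k+1)/h$ cover $T$. Divide $[-h,h]$ into $2(k+1)$ equal intervals. Since $\theta(u)$ is nondecreasing, the pairs $(\theta(u),u)$ visit at most $3k+2$ products of these intervals. Each product contributes at most $e$.

For the lower bound, order the separated points and put atoms at $jh/k$ for $j=1,\dots,k$. Choose their masses so that atoms $j$ and $j+1$ are equally likely at $(\theta_j+\theta_{j+1})/2$. At $\theta_j$, probabilities fall by a factor at least $e^{1/2}$ with each step away from atom $j$. That atom therefore has probability at least $c$. ∎

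A normalized tier has nonempty interior, so it contains at least $c(1+h)^{m/2}$ points at mutual distance at least $h^{-1/2}$. Combining Lemma 5.3 with Theorem 5.1 and (5) gives the following.

**Corollary 5.4.** *The coupling of Theorem 5.1 attains the following overheads, and they are optimal up to constants depending only on $m$.*

1. *In model (A), the overhead on the set of all analysts of level at most $\varepsilon$ is $\Theta_m((1+\varepsilon R)^{m/2})$.*
2. *For $m=1$, the overhead on a subset $S$ of the tier with upper level $\varepsilon$ is $\Theta(k)$. Here $k$ is the largest integer such that $S$ has $k$ points at mutual distance at least $k/R$ in model (A), or at least $k\varepsilon/\ln n$ in model (B).*

## 6 Conclusion and Open Questions

Exact multiple release of the exponential mechanism has an unavoidable cost. In fixed dimension, and in the worst case over either of our input models, that cost is the Shtarkov sum up to constants. Knowing the coalition in advance improves it by at most a constant factor.

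The basic race is easy to sample, but Algorithm 1 uses conditional laws for which we have given no efficient sampler. Our constants grow quickly with $m$, and we do not know whether simultaneous optimality must deteriorate with the dimension. Particular score functions can cost much less than the worst case, as the Laplace mechanism shows, and identifying them remains open. We also do not know whether one coupling can be order-optimal for every coalition under zero-concentrated differential privacy, or for report noisy max with Laplace noise.

## Appendix A: Omitted Proof for the Number of Cells

*Proof of Lemma 4.4.* Let $g^*$ be the convex conjugate of $g$. It is at least $-g(0)$, and it is infinite outside $[-L-1,L+1]^m$. Define
$$\phi_\theta(u)=g(\theta)+g^*(u)-\langle\theta,u\rangle\ge0,\qquad G_\theta(r)=\{u:\phi_\theta(u)\le r\}.$$
We use the finite measure $d\mu=e^{-g^*(u)}du$. Its tilt at $\theta$ has Lebesgue density proportional to $e^{-\phi_\theta}$. We will find a set of constant tilted probability for each cell and show that these sets have bounded overlap. Write $\|\cdot\|_\theta^*$ for the dual of $\|\cdot\|_\theta$.

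**Step 1: the size of $G_\theta(r)$.** Every $u\in G_\theta(r)$ satisfies $\langle u,x\rangle\le g(\theta+x)-g(\theta)+r$ for all $x$. Add this to the same inequality for $u'$ and $-x$, with $\|x\|_\theta\le1$. We get
$$\|u-u'\|_\theta^*\le1+2r\qquad\text{for }u,u'\in G_\theta(r).\tag{6}$$

For the other direction, we use the support function of the approximate subdifferential (Hiriart-Urruty & Lemaréchal, 1993, Chapter XI):
$$\max_{u\in G_\theta(1)}\langle u,x\rangle=\inf_{s>0}\frac{g(\theta+sx)-g(\theta)+1}{s}.$$
Let $\|x\|_\theta=1$, so that $\Delta(\theta,x)=1$. Add the quotient for $x$ at step $s$ to the quotient for $-x$ at step $s'$, assuming $s\le s'$ by symmetry. Difference quotients of a convex function are nondecreasing, so the sum is at least $(\Delta(\theta,sx)+1)/s$. This is at least one: for $s\le1$ that is immediate, and for $s>1$ convexity gives $\Delta(\theta,sx)\ge s$.

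Thus $G_\theta(1)$ has width at least $\|x\|_\theta$ under every functional $\langle\cdot,x\rangle$. The centroid of a convex body in $\mathbb R^m$ is at least a $1/(m+1)$ fraction of the width away from each supporting hyperplane. So, with $\delta=1/(2m+2)$, the body $G_\theta(1)$ contains the $\|\cdot\|^*_\theta$-ball of radius $2\delta$ about its centroid. Let $B_\theta$ be the concentric ball of radius $\delta$.

**Step 2: $B_\theta$ has constant probability.** Let $V$ be the volume of the unit ball of $\|\cdot\|^*_\theta$. By (6),
$$\int e^{-\phi_\theta}du=\int_0^\infty e^{-r}\operatorname{vol}G_\theta(r)\,dr\le V\int_0^\infty e^{-r}(1+2r)^m\,dr\le CV.$$
The integral over $B_\theta$ is at least $e^{-1}\delta^mV$. So the tilt at $\theta$ gives $B_\theta$ probability at least $c$.

**Step 3: overlapping balls come from close frames.** Suppose that $u\in B_\theta\cap B_{\theta'}$, and let $\|z\|_\theta^*\le\delta$. Then $u\pm z\in G_\theta(1)$, so
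$$\phi_\theta(u+z)+\phi_\theta(u-z)-2\phi_\theta(u)\le2.$$
The functions $\phi_\theta$ and $\phi_{\theta'}$ differ by an affine function, so they have the same second differences. Since $\phi_{\theta'}(u)\le1$, it follows that $u\pm z\in G_{\theta'}(4)$. By (6), $\|z\|^*_{\theta'}\le9/2$. By symmetry and duality, $\|\cdot\|_\theta$ and $\|\cdot\|_{\theta'}$ agree within a factor $9/(2\delta)$. Moreover,
$$2\langle\theta-\theta',z\rangle=(\phi_{\theta'}-\phi_\theta)(u+z)-(\phi_{\theta'}-\phi_\theta)(u-z)\le5,$$
so $\|\theta-\theta'\|_\theta\le5/(2\delta)$. If $\theta$ and $\theta'$ lie in the cores of tight frames, then (2) shows that those frames are $C$-close.

**Step 4: counting.** Suppose that $T$ meets $k$ cells, and choose $\theta_1,\dots,\theta_k\in T$, one from each. Their frames are distinct members of $\mathcal D$. By Step 3 and Lemma 4.2(2), no point lies in more than $C$ of the balls $B_{\theta_j}$. Writing $\mu_\theta$ for the density of the tilt with respect to $\mu$, Step 2 gives
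$$ck\le\sum_{j=1}^k\int_{B_{\theta_j}}\mu_{\theta_j}\,d\mu\le C\int\max_{\theta\in T}\mu_\theta\,d\mu\le C\operatorname{sh}_{L+1}(T).\qquad∎$$
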